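\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,fullpage}
\usepackage[section]{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\algrenewcommand\algorithmicrequire{\textbf{Input:}}
\algrenewcommand\algorithmicensure{\textbf{Output:}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Ot}{\widetilde O}
\newenvironment{proof}{\par\noindent{\sc proof.} }{\hfill$\square$\par\medskip}

\title{ProbeSnap: Solving parameter-dependent linear systems\\ from a near-minimal number of entries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
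\maketitle

\begin{abstract}
When $A(p)x(p)=b(p)$ must be solved for many values of $p$, a snapshot of earlier solutions often allows a new system to be solved from a few of its rows. Existing guarantees require $A(p)$ to be close to a matrix seen before, and are useful only if the solutions lie near a low-dimensional subspace. We remove both requirements for well-conditioned systems and determine how much of the system has to be read. Our algorithm, ProbeSnap, finds the important rows of each new matrix by probing scattered entries. For every $n\times n$ matrix with condition number $\kappa$ and every $r$-dimensional subspace, it minimises the residual to within a factor $1+\epsilon$ from $\Ot(\kappa^2nr/\epsilon)$ entries. This is optimal up to logarithms. We then replace the subspace by an arbitrary set of possible solutions, and show that the cost is governed by $D$, the largest \emph{stable rank} of a centred snapshot matrix. For families with a fixed number of parameters, $\Ot(D)$ entries of $b$ and $\Ot(nD)$ entries of $A$ suffice, and neither bound can be improved by more than logarithmic factors. The number $D$ can be logarithmic in $n$ when every accurate subspace has dimension above $n/2$.
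\end{abstract}

\section{Introduction}
Sequences of related linear systems arise in parametric PDEs, model order reduction, hyperparameter tuning and Newton's method. They can be written as
\begin{equation}\label{eq:problem}
A(p)x(p)=b(p),\qquad A(p)\in\R^{n\times n},\quad p\in\Omega\subset\R^d .
\end{equation}
Often the entries of $A(p)$ and $b(p)$ are expensive to evaluate, so that forming the system is a large part of the cost of solving it.

Jones and Nakatsukasa~\cite{JN} proposed the sublinear-time algorithm SubApSnap for~\eqref{eq:problem}. It collects $r$ earlier solutions in a snapshot matrix $X$, selects $O(r)$ rows at one parameter value, and minimises the residual over $\mathrm{span}(X)$ on those rows at every other value. This is very fast when it works, but it depends on two things. The rows must remain informative as $p$ changes, and the solutions must stay near a small subspace. This paper asks what is actually needed: \emph{given what is known about the solutions, how much of a new system must be read?}

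We first show that no relation between the matrices is needed. A recent survey~\cite{EKN} observes that reusing rows can fail badly, while choosing fresh rows for each $p$ would forfeit most of the savings. We show that fresh rows can be had in sublinear time. ProbeSnap draws a leverage score sample of $A(p)X$ without forming this product. For a well-conditioned matrix it reads $\Ot(nr)$ entries, which up to logarithms is the cost of reading the selected rows. Theorems~\ref{thm:sub} and~\ref{thm:sublow} give matching upper and lower bounds in terms of the singular values of $A(p)X$.

Our main result is that the subspace is not needed either. Suppose we know only that the solution lies near a set $\M$, such as a library of snapshots or the range of a learned nonlinear model. Take snapshots from $\M$, subtract their mean, and consider the stable rank $\|Y\|_F^2/\|Y\|_2^2$ of the resulting matrix $Y$. Let $D$ be the largest value obtainable, ignoring variations below the target accuracy. For well-conditioned systems we prove the following.
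\begin{itemize}
\item If $\M$ is a H\"older image of a bounded $d$-dimensional parameter set, then $\Ot(dD)$ entries of $b$ and $\Ot(dnD)$ entries of $A$ suffice (Theorem~\ref{thm:main}).
\item For \emph{every} $\M$, order $D$ entries of $b$ are necessary. Order $nD$ entries of $A$ are necessary if the entries of the solutions are not too small, which can always be arranged by translating $\M$ (Theorem~\ref{thm:mainlow}).
\item For every $\M$, with no parametrisation at all, $\Ot(D^2)$ entries of $b$ and $\Ot(nD^2)$ entries of $A$ suffice (Corollary~\ref{cor:char}).
\end{itemize}
Subspace methods need the singular values of the snapshot matrix to decay to the target accuracy. These results say that it is enough, and also necessary, for the leading singular value always to carry a fair share of the total.

\section{Existing algorithms}
Minimising the residual over a snapshot subspace, called ApSnap in~\cite{JN}, appears in~\cite{MJ,GKR}. It reads all of $A(p)$. DEIM~\cite{CS} and sketched reduced models~\cite{BN} avoid this by using a low-dimensional representation of the nonlinear term or of the operator. Reuse of indices across parameter values underlies~\cite{PN,JN,HN}. The guarantee for SubApSnap~\cite[Thm.~5.2]{JN} is perturbative. It requires $\|A(p)-A(p_0)\|_2<\frac13\sigma_{\min}(SU)\sigma_{\min}(A(p_0)X)$, where $X$ is orthonormal, $U$ is an orthonormal basis for $A(p_0)X$, and $S$ selects $s$ rows. If the rows of $U$ have equal norms, then $\sigma_{\min}(SU)\le\sqrt{s/n}$.

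Fast leverage score algorithms~\cite{DMMW} read the whole matrix. Sublinear sampling is known for matrices with fast products~\cite{SW}, for positive semidefinite matrices~\cite{MM,BEMT}, and for matrices already stored in a sampling data structure~\cite{CCHLW}. We use only access to entries and a bound on the row norms.

When the solutions lie near no small subspace, one speaks of the Kolmogorov barrier; see~\cite{HPU}. Nonlinear reduced models~\cite{LC} and adaptive sampling~\cite{P} are used to get past it. We know of no earlier result that determines how much of the system such methods must read.

{\it Notation}. We drop $p$, which our algorithms never use. The rows of $A$ are $a_i^T$, and $\|\cdot\|$ is the 2-norm. We are given bounds $\nu_i\ge\|a_i\|$, and write $\nu^2=\sum_i\nu_i^2$. The notation $\Ot$ hides powers of logarithms of the problem parameters. Arithmetic is exact. We often use the normalisation
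\begin{equation}\label{eq:cond}
\kappa^{-1}\le\sigma_{\min}(A)\le\|A\|\le1,
\end{equation}
under which we take $\nu_i=1$.

\section{ProbeSnap: Probing and subsampling for $A(p)x(p)=b(p)$}
Let $X\in\R^{n\times r}$ be orthonormal and let $B=AX$ have full column rank. We seek $\hat c$ with
\begin{equation}\label{eq:goal}
\|B\hat c-b\|^2\le(1+\epsilon)\min_c\|Bc-b\|^2 .
\end{equation}
Reading whole equations cannot achieve this cheaply in general. If $A$ is an unknown permutation, $X=e_1$ and $x=\pm e_1$, then only one equation is informative, and finding it takes order $n$ attempts. Reading one entry from each row finds it at once. Probing extends this observation to arbitrary $A$ and $X$.

Suppose we want to keep row $i$ with probability $\min(1,\|Z^Ta_i\|^2)$, for a known matrix $Z$. The usual way is to compute this number and compare it with a uniform random threshold $\xi_i$. We draw the threshold first. To discard the row, it is then enough to estimate $Z^Ta_i$ to accuracy about $\sqrt{\xi_i}$, which takes a number of random entries proportional to $1/\xi_i$. Since $\E\min(1/\xi_i,n)=1+\ln n$, most rows are discarded after very few entries.

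\subsection{Implementation}
Algorithm~\ref{alg:probe} carries this out.

\begin{algorithm}[htbp]
\caption{$\mathrm{Probe}(Z,\delta)$.}\label{alg:probe}
\begin{algorithmic}[1]
\Require A nonzero matrix $Z$ with rows $z_1^T,\dots,z_n^T$, and $\delta\in(0,1/2)$.
\Ensure A set $I$ of rows of $A$.
\State Set $q_j=\|z_j\|^2/\|Z\|_F^2$, $L=2\lceil4\ln(n/\delta)\rceil+1$ and $I=\emptyset$.
\For{$i=1,\dots,n$}
\State Draw $\xi_i$ uniformly from $(0,1)$ and set $t_i=36\nu_i^2\|Z\|_F^2/\xi_i$.
\State If $t_i\le1$, set $h_i=0$. If $t_i\ge n$, read row $i$ and set $h_i=\|Z^Ta_i\|$.
\State Otherwise let $\hat u$ be the average of $A_{ij}z_j/q_j$ over $\lceil t_i\rceil$ independent draws $j\sim q$, and let $h_i$ be the median of $L$ independent copies of $\|\hat u\|$.
\State If $h_i\ge\frac23\sqrt{\xi_i}$, read row $i$, and add $i$ to $I$ if $\xi_i\le\|Z^Ta_i\|^2$.
\EndFor
\end{algorithmic}
\end{algorithm}

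Leverage scores correspond to $Z=X(B^TB)^{-1/2}$, which is unknown. Algorithm~\ref{alg:ps} approaches it through a sequence of regularised problems, each of which supplies the sampling probabilities for the next.

\begin{algorithm}[htbp]
\caption{ProbeSnap for minimising the residual over $\mathrm{span}(X)$.}\label{alg:ps}
\begin{algorithmic}[1]
\Require Orthonormal $X\in\R^{n\times r}$, $\epsilon\in(0,1]$ and $\delta\in(0,1)$.
\Ensure An approximate solution $X\hat c$.
\State Set $\lambda=\nu^2$ and $H=\lambda I_r$.
\For{$k=1,2,\dots$}
\State Set $\delta_k=\delta/(16k^2)$, $\alpha=28\ln(2r/\delta_k)+24/(\epsilon\delta)$ and $Z=\sqrt\alpha\,XH^{-1/2}$.
\State Let $I=\mathrm{Probe}(Z,\delta_k)$. Let $S$ have the rows $e_i^T/\sqrt{\pi_i}$ for $i\in I$, where $\pi_i=\min(1,\|Z^Ta_i\|^2)$.
\State If $\lambda_{\min}(H)\ge3\lambda$, return $X\hat c$ with $\hat c=\argmin_c\|S(AXc-b)\|$.
\State Set $\lambda\leftarrow\lambda/2$, then $H\leftarrow(SAX)^T(SAX)+\lambda I_r$.
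\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Computational complexity}
Table~\ref{tab:cost} compares the costs for a dense matrix satisfying~\eqref{eq:cond}, with $\epsilon$ and $\delta$ constant.

\begin{table}[htbp]
\centering
\caption{Cost for each new system.}\label{tab:cost}
\begin{tabular}{c|c|c|c}
 & Entries of $A$ & Arithmetic & Guarantee holds for\\\hline
ApSnap & $n^2$ & $O(n^2r)$ & every $A$\\
SubApSnap & $O(nr)$ & $O(nr^2)$ & $A$ close to $A(p_0)$\\
ProbeSnap & $\Ot(\kappa^2nr)$ & $\Ot(\kappa^2nr^2)$ & every $A$
\end{tabular}
\end{table}

\subsection{Related methods}
Several ingredients are borrowed. Matching the accuracy of an estimate to a random threshold is the precision sampling of Andoni, Krauthgamer and Onak~\cite{AKO}, which was applied to rows of matrix products in the streaming model in~\cite{MRWZ}. The inner product estimator is as in~\cite{CHW}, and the decreasing regularisation comes from~\cite{LMP,KLMMS}.

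The algorithm of Section~\ref{sec:snap} follows the splitting approach to active classification~\cite{D}. Its use of exponential weights, with a shortlist of heavy clusters, follows Price and Zhou~\cite{PZ}. Those algorithms know the prediction of every hypothesis at every point, whereas here the predictions $Az$ are unknown and too costly to compute. Our quantity $D$ is related in spirit to the star number~\cite{HY} and the covariance dimension~\cite{DF}.

\section{Subsampling: near-optimality and cost}
\subsection{Probing reproduces importance sampling}
\begin{lemma}\label{lem:probe}
With probability at least $1-3\delta$, Algorithm~\ref{alg:probe} returns exactly the set $I=\{i:\xi_i\le\|Z^Ta_i\|^2\}$, this set has at most $2\|AZ\|_F^2+\ln(1/\delta)$ elements, and the number of entries read is
\[
O\big(L^2(\nu^2\|Z\|_F^2+n)+n\|AZ\|_F^2\big).
\]
\end{lemma}
\begin{proof}
Write $u_i=Z^Ta_i$ and condition on the thresholds. We claim that, with probability at least $1-\delta$,
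\begin{equation}\label{eq:est}
\big|h_i-\|u_i\|\big|\le\sqrt{\xi_i}/3\qquad\text{for all }i.
\end{equation}
If $t_i\le1$ then $\|u_i\|\le\nu_i\|Z\|_F\le\sqrt{\xi_i}/6$, and if $t_i\ge n$ then $h_i$ is exact. In the remaining case $\hat u$ is unbiased for $u_i$, and
\[
\E\|\hat u-u_i\|^2\le\frac1{t_i}\sum_{j:q_j>0}\frac{A_{ij}^2\|z_j\|^2}{q_j}\le\frac{\nu_i^2\|Z\|_F^2}{t_i}=\frac{\xi_i}{36}.
\]
Each copy therefore has error above $\sqrt{\xi_i}/3$ with probability at most $1/4$. By Hoeffding's inequality the median fails with probability at most $e^{-L/8}\le\delta/n$. This proves the claim.

Assume~\eqref{eq:est}. Every row with $\xi_i\le\|u_i\|^2$ passes the test $h_i\ge\frac23\sqrt{\xi_i}$, so the output is as stated. Every row that passes has $\xi_i\le9\|u_i\|^2$. Hence row $i$ costs at most
\[
C_i=2L\min(t_i,n)\,\mathbf 1[t_i>1]+n\,\mathbf 1[\xi_i\le9\|u_i\|^2].
\]
The $C_i$ are independent and lie in $[0,3Ln]$. With $\beta=36\nu_i^2\|Z\|_F^2$ we have $\int_0^\beta\min(\beta/\xi,n)\,d\xi=\beta(1+\ln n)$, and so
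\[
\sum_i\E C_i\le72L(1+\ln n)\nu^2\|Z\|_F^2+9n\|AZ\|_F^2 .
\]
If $V$ is a sum of independent variables in $[0,M]$, then $\E e^{V/M}\le e^{2\E V/M}$. Thus $V\le2\E V+M\ln(1/\delta)$ with probability at least $1-\delta$. Applying this to $\sum_iC_i$ and to the size of $\{i:\xi_i\le\|u_i\|^2\}$ completes the proof.
\end{proof}

We may therefore analyse any algorithm that calls Probe as though each row were included independently with probability $\min(1,\|Z^Ta_i\|^2)$, and add $3\delta$ to the failure probability for each call.

\subsection{Near-optimality of subsampling: arbitrary matrices}
\begin{theorem}\label{thm:sub}
Let $AX$ have full column rank, and put $\Gamma=\nu^2\|(AX)^\dagger\|_F^2$. For every $b$, with probability at least $1-\delta$, Algorithm~\ref{alg:ps} attains~\eqref{eq:goal} after reading
\[
\Ot\Big(\frac{nr+\Gamma}{\epsilon\delta}\Big)\ \text{entries of }A\qquad\text{and}\qquad\Ot\Big(\frac r{\epsilon\delta}\Big)\ \text{entries of }b .
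\]
The arithmetic cost is at most $r$ times the first bound. Under~\eqref{eq:cond}, $\Gamma\le\kappa^2nr$.
\end{theorem}
\begin{proof}
Let $G=B^TB$ and $\sigma=\sigma_{\min}(B)$. We show that each iteration starts with
\begin{equation}\label{eq:inv}
\tfrac12(G+\lambda I_r)\preceq H\preceq\tfrac32(G+\lambda I_r).
\end{equation}
This holds initially because $G\preceq\nu^2I_r$. Assume it at iteration $k$, and note that whether we stop is determined before the sample is drawn. Put $\lambda'=0$ if we stop and $\lambda'=\lambda/2$ otherwise. If we stop then $3\lambda\le\frac32(\sigma^2+\lambda)$, so $\lambda\le\sigma^2$. In both cases, therefore, $H\preceq3(G+\lambda'I_r)$. The vectors $w_i=(G+\lambda'I_r)^{-1/2}X^Ta_i$ then satisfy
\begin{equation}\label{eq:over}
\pi_i\ge\min(1,\alpha\|w_i\|^2/3),\qquad\sum_iw_iw_i^T\preceq I_r .
\end{equation}

Let $F=\sum_{i:\pi_i>0}(\mathbf 1[i\in I]/\pi_i-1)w_iw_i^T$. Terms with $\pi_i=1$ vanish. By~\eqref{eq:over}, the other terms have norm at most $M=3/\alpha$, and the sum of their expected squares has norm at most $V=3/\alpha$. They are independent with mean zero, so the matrix Bernstein inequality~\cite{T} gives
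\[
\Pr(\|F\|\ge t)\le2r\exp\Big(\frac{-t^2}{2V+2Mt/3}\Big).
\]
At $t=1/2$ this is $2re^{-\alpha/28}\le\delta_k$. If we continue, the new $H$ equals $(G+\lambda'I_r)^{1/2}(I_r+F)(G+\lambda'I_r)^{1/2}$, so~\eqref{eq:inv} is preserved when $\|F\|\le1/2$. By~\eqref{eq:inv} we stop once $\lambda\le\sigma^2/5$, that is, within $2+\log_2(5\Gamma)$ iterations.

In the last iteration, $U=BG^{-1/2}$ is orthonormal with rows $w_i^T$, and $U^TS^TSU=I_r+F$. Let $f=b-UU^Tb$ be the optimal residual. The normal equations give
\[
\|B\hat c-b\|^2=\|f\|^2+\|(I_r+F)^{-1}U^TS^TSf\|^2\le\|f\|^2+4\|U^TS^TSf\|^2
\]
when $\|F\|\le1/2$. Since $U^Tf=0$,
\[
\E\|U^TS^TSf\|^2=\sum_{i:\pi_i>0}(1/\pi_i-1)\|w_i\|^2f_i^2\le3\|f\|^2/\alpha .
\]
By Markov's inequality, $4\|U^TS^TSf\|^2$ exceeds $\epsilon\|f\|^2$ with probability at most $12/(\alpha\epsilon)\le\delta/2$. The total failure probability is at most $\delta/2+4\sum_k\delta_k\le\delta$.

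Finally, \eqref{eq:inv} gives $\|Z\|_F^2=\alpha\tr H^{-1}\le2\alpha\|B^\dagger\|_F^2$ and $\|AZ\|_F^2=\alpha\tr(GH^{-1})\le2\alpha r$. The entry counts follow from Lemma~\ref{lem:probe}. Each entry read takes $\Ot(r)$ operations, and each iteration takes a further $O(nr^2)$.
\end{proof}

\paragraph{Remark on Theorem~\ref{thm:sub}.}
Closeness to a known matrix $\tilde A$, such as $A(p_0)$, is not needed but can be exploited. Let $\nu_i$ bound $\|a_i-\tilde a_i\|$ instead of $\|a_i\|$. In Algorithm~\ref{alg:probe}, sample from $A-\tilde A$ and add $Z^T\tilde a_i$ to every estimate, including the zero estimate used when $t_i\le1$. Start Algorithm~\ref{alg:ps} from $\lambda_0=(\|\tilde AX\|_F+\nu)^2$. Both proofs are unchanged, with $O(\log(2\lambda_0/\sigma^2))$ iterations. The entry counts therefore hold with this smaller $\nu$.

\subsection{A matching lower bound}
Our lower bounds apply to all adaptive randomised algorithms and rest on one observation. If two inputs differ only in a set $P$ of entries, then runs with the same random choices agree until an entry of $P$ is read. The probability of any outcome therefore differs by at most the probability that the run on the first input reads from $P$.

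\begin{theorem}\label{thm:sublow}
Let $\epsilon\le1/2$, $r\le n/2$ and $\sigma_1,\dots,\sigma_r\in(0,1]$. There exist $X$, $b$ and a family of matrices with
\[
\|a_i\|\le\sqrt2,\qquad\|(AX)^\dagger\|_F^2\le\sum_k\sigma_k^{-2},\qquad\kappa_2(A)\le3/\min_k\sigma_k,
\]
with the following property. Any algorithm that is given $X$ and $b$, and attains~\eqref{eq:goal} with probability $2/3$ on each member, reads $\Omega(\min\{n^2,\ n\epsilon^{-1}\sum_k\sigma_k^{-2}\})$ entries in expectation on some member.
\end{theorem}
\begin{proof}
Choose integers $1\le n_k<1/(\epsilon\sigma_k^2)$ whose sum $m$ is as large as possible subject to $m\le n/2$. Then $m\ge\min\{\lfloor n/2\rfloor,\frac12\epsilon^{-1}\sum_k\sigma_k^{-2}\}$. Take disjoint index sets $J_k$ of sizes $n_k$, and let column $k$ of $X$ be the normalised indicator of $J_k$. Let $A_0$ be diagonal, equal to $\sigma_k$ on $J_k$ and to $1$ elsewhere. Put $b=A_0X\mathbf 1$, where $\mathbf 1$ is the vector of ones.

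The family consists of $A_0$ and the matrices $A_0+e_ie_j^T$ with $j\in J_k$ for some $k$ and $i\notin\bigcup_lJ_l$. In each case $AX$ has orthogonal columns of norms at least $\sigma_1,\dots,\sigma_r$. The only nondiagonal block is $\left(\begin{smallmatrix}\sigma_k&0\\1&1\end{smallmatrix}\right)$, whose singular values lie in $[\sigma_k/\sqrt3,\sqrt3]$. This gives the stated bounds.

For $A_0$ the optimal residual is zero, so the only valid output is $\hat c=\mathbf 1$. For $A_0+e_ie_j^T$ the squared residual is $\sum_l\sigma_l^2(c_l-1)^2+c_k^2/n_k$. Its value at $\mathbf 1$ exceeds its minimum by the factor $1+1/(n_k\sigma_k^2)>1+\epsilon$, so $\mathbf 1$ is not valid. The run on $A_0$ must thus read each such entry $(i,j)$ with probability at least $1/3$. There are at least $mn/2$ of them.
\end{proof}

Taking $\sigma_k=3/\kappa$ shows that the worst-case cost for condition number $\kappa\ge3$ is $\min\{n^2,\kappa^2nr/\epsilon\}$, up to logarithms.

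\section{Snapshot: stable rank in place of rank}\label{sec:snap}
We now assume~\eqref{eq:cond} and replace the subspace by a known compact set $\M\subset\R^n$ of diameter $\Delta$. A finitely supported probability distribution $\mu$ on $\M$, with points $z_j$ and mean $\bar z$, defines a centred snapshot matrix and a covariance,
\[
Y=\big[\sqrt{\mu_1}(z_1-\bar z),\ \sqrt{\mu_2}(z_2-\bar z),\ \dots\big],\qquad\Sigma=YY^T .
\]
For $\eta>0$ define
\begin{equation}\label{eq:D}
D_\eta=\max\Big\{\frac{\|Y\|_F^2}{\|Y\|^2}:\ \|Y\|_F\ge\eta\Big\}=\max\Big\{\frac{\tr\Sigma}{\|\Sigma\|}:\ \tr\Sigma\ge\eta^2\Big\},
\end{equation}
with $D_\eta=1$ if no $\mu$ qualifies. The maximum is attained because the possible first and second moments form the convex hull of a compact set. Clearly $1\le D_\eta\le n$, and $D_\eta$ is nonincreasing in $\eta$ and unchanged by translating $\M$.

If $\M$ lies within $\eta/\sqrt2$ of an $r$-dimensional affine space, then $\tr\Sigma\le r\|\Sigma\|+\eta^2/2$, so $D_\eta\le2r$. Thus $D_\eta$ is never much larger than the dimension that a linear model needs. Section~\ref{sec:ex} shows that it can be exponentially smaller.

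\subsection{Choosing the snapshot adaptively}
Fix a target accuracy $\eta$, and set
\begin{equation}\label{eq:par}
D=D_{\eta/(8\kappa)},\qquad\gamma=\frac{\eta}{100\kappa^2\sqrt D}.
\end{equation}
Any upper bound may be used in place of $D$. Let $\N$ be a maximal subset of $\M$ with pairwise distances greater than $\gamma$, and let $N=|\N|$.

Algorithm~\ref{alg:main} halves the error of a current approximation. It keeps weights on the candidates in $\N$. While they are spread out, \eqref{eq:D} says that one direction $v$ carries a $1/D$ share of their variance. Rows on which $Av$ is large then help to tell the candidates apart, and Probe finds such rows. When the weights concentrate, we record their mean and discard that cluster. The few recorded vectors form a snapshot tailored to this system.

\begin{algorithm}[htbp]
\caption{ProbeSnap with an adaptive snapshot: one halving step.}\label{alg:main}
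\begin{algorithmic}[1]
\Require $R>\eta$, a vector $x_0$ with $\|x_0-x\|\le R$, and $\delta\in(0,1)$.
\Ensure A vector $\hat x$ with $\|\hat x-x\|\le R/2$.
\State Set $\rho=R/(8\kappa)$, $T=3\kappa R$, $g=1/(1152\kappa^6D)$, $\Lambda=\ln(N/\delta)$, $\delta'=\delta/(24\Lambda/g+3)$ and $\tau=0$.
\State For $z\in\N$, set $\omega(z)=1$ if $\|z-x_0\|\le2R$ and $\omega(z)=0$ otherwise.
\While{$\tau<\Lambda$ and $\omega\not\equiv0$}
\State Let $\bar z$ and $\Sigma$ be the mean and covariance of $\mu=\omega/\sum_z\omega(z)$.
\If{$\tr\Sigma<\rho^2$}
\State Record $\bar z$. Set $\omega(z)=0$ whenever $\|z-\bar z\|\le2\rho$. Add $1$ to $\tau$.
\Else
\State Let $v$ be a leading unit eigenvector of $\Sigma$, and $I=\mathrm{Probe}(v,\delta')$.
\State Multiply each $\omega(z)$ by $\exp(-\sum_{i\in I}\ell_i(z))$ and add $g/8$ to $\tau$, where
\[
\ell_i(z)=\min\Big\{1,\ \frac{(a_i^Tz-b_i)^2}{T^2(a_i^Tv)^2}\Big\}.
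\]
\EndIf
\EndWhile
\State Return the result of Algorithm~\ref{alg:ps} on the span of the recorded vectors, with parameters $\epsilon=1$ and $\delta$. (Return $0$ if this span is trivial.)
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $A$ satisfy~\eqref{eq:cond}, and suppose that $x=A^{-1}b$ has $\dist(x,\M)\le\gamma$. With probability at least $0.9$, repeated use of Algorithm~\ref{alg:main} returns $\hat x$ with $\|\hat x-x\|\le\eta$ after reading
\[
\Ot\big(\kappa^6D\log(2N)\big)\ \text{entries of }b\qquad\text{and}\qquad\Ot\big(\kappa^6nD\log(2N)\big)\ \text{entries of }A .
\]
\end{theorem}
\begin{proof}
Fix $z_*\in\N$ with $\|z_*-x\|\le2\gamma$, and consider one run of Algorithm~\ref{alg:main}. Initially $\omega(z_*)=1$, and every candidate of positive weight has $\|z-x\|\le3R$. We will show that $z_*$ is probably discarded, which means that a recorded vector is close to it.

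\emph{Expected losses.} Consider a probing step, and put $y=Av$, so that $\kappa^{-1}\le\|y\|\le1$. Row $i$ is included with probability $y_i^2$. For a candidate $z$ with residual $w=Az-b$, the expected value of $\sum_{i\in I}\ell_i(z)$ is
\[
m(z)=T^{-2}\sum_i\min(T^2y_i^2,w_i^2)\ \le\ 1 .
\]
Write $T|y_iw_i|$ as the product of the smaller and the larger of $T|y_i|$ and $|w_i|$. The Cauchy--Schwarz inequality and $\|w\|\le3R\le T\|y\|$ give
\[
T^2(y^Tw)^2\le T^2m(z)\,(T^2\|y\|^2+\|w\|^2)\le2T^4\|y\|^2m(z).
\]
A second moment is at least the variance, and $\Sigma\succeq\|\Sigma\|vv^T$. Hence
\[
\E_{z\sim\mu}(y^Tw)^2\ge y^TA\Sigma A^Ty\ge\|\Sigma\|\,\|y\|^4 .
\]
Since $\tr\Sigma\ge\rho^2\ge(\eta/8\kappa)^2$, definition~\eqref{eq:D} gives $\|\Sigma\|\ge\rho^2/D$. Combining these bounds, and using~\eqref{eq:par} for $z_*$, we obtain
\begin{equation}\label{eq:gap}
\E_{z\sim\mu}m(z)\ge\frac{\rho^2}{2\kappa^2T^2D}=g,\qquad m(z_*)\le\frac{4\gamma^2}{T^2}\le\frac g{16}.
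\end{equation}

\emph{A supermartingale.} Let $\Phi=e^\tau\sum_z\omega(z)/\omega(z_*)$ while $\omega(z_*)>0$, and $\Phi=0$ afterwards. In a recording step, Chebyshev's inequality shows that at most a quarter of the weight survives. As $e/4<1$, $\Phi$ does not increase.

For a probing step, we use $e^{s-t}\le1+2s-t/2$ for $s,t\in[0,1]$. By independence of the rows,
\[
\E\exp\Big(\sum_{i\in I}\big(\ell_i(z_*)-\ell_i(z)\big)\Big)\le e^{2m(z_*)-m(z)/2}\le e^{g/8}\Big(1-\frac{m(z)}4\Big).
\]
By~\eqref{eq:gap}, the average of the right-hand side over $z\sim\mu$ is at most $e^{-g/8}$. This offsets the increase in $\tau$. Thus $\Phi$ is a nonnegative supermartingale starting at no more than $N$.

The loop has at most $\Lambda+1$ recording steps and $8\Lambda/g+1$ probing steps. If it ends with $\omega(z_*)>0$, then $\Phi\ge e^\Lambda=N/\delta$. This has probability at most $\delta$.

\emph{The error.} Otherwise some recorded $\bar z$ satisfies $\|\bar z-x\|\le2\rho+2\gamma\le\frac52\rho$. By Theorem~\ref{thm:sub}, with probability at least $1-\delta$,
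\[
\|\hat x-x\|\le\kappa\|A\hat x-b\|\le\sqrt2\,\kappa\|A\bar z-b\|\le\tfrac52\sqrt2\,\kappa\rho<R/2 .
\]
Including the calls to Probe, the run fails with probability at most $3\delta$.

\emph{The cost.} By Lemma~\ref{lem:probe}, each probing step reads $\Ot(n)$ entries of $A$ and $\Ot(1)$ entries of $b$. The final solve has $r\le\Lambda+1$, so it reads $\Ot(\kappa^2nr/\delta)$ entries of $A$ and $\Ot(r/\delta)$ of $b$. Start from any $x_0\in\M$ with $R=\Delta+\eta$. Then $J=\lceil\log_2(1+\Delta/\eta)\rceil$ halvings suffice, and we take $\delta=1/(30J)$.
\end{proof}

\paragraph{Remarks on Theorem~\ref{thm:main}.}
The set $\M$ need not contain the solution. Its error is amplified by a factor $100\kappa^2\sqrt D$, which does not involve $n$. Unlike Theorem~\ref{thm:sub}, this theorem bounds only the access to $A$ and $b$. The arithmetic is polynomial in $n$, $N$ and $\kappa$, and is not sublinear in general.

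\subsection{The stable rank is necessary}
The lower bound holds for each individual set $\M$. It uses the following two-sided form of the Bourgain--Tzafriri restricted invertibility theorem, due to Youssef~\cite[Thm.~1.1, with $\varepsilon=1/2$]{Y}. Every nonzero matrix $Y$ has $\lfloor\frac14\|Y\|_F^2/\|Y\|^2\rfloor$ columns that, after normalisation, form a matrix with all singular values in $[1/3,3]$.

\begin{theorem}\label{thm:mainlow}
Let $\M$ be any compact set and $D_*=D_{7\eta}$. Suppose that an algorithm finds $x$ to accuracy $\eta$, with probability at least $2/3$, whenever $x\in\M$ and $A$ satisfies~\eqref{eq:cond} with $\kappa=24$.
\begin{enumerate}
\item[(i)] In the worst case it reads at least $D_*/12-2$ entries of $b$, even if $A$ is given.
\item[(ii)] Suppose that every entry of every $z\in\M$ has magnitude at least $3\Delta\sqrt{D_*/n}$. Then in the worst case it reads at least $n(D_*/12-2)$ entries of $A$, even if $b$ is given.
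\end{enumerate}
\end{theorem}
\begin{proof}
We may assume $D_*>24$. Take $\mu$ attaining $D_*$, and write $y_j=z_j-\bar z$. Delete the columns of $Y$ for which $\|y_j\|^2<\frac12\tr\Sigma$. This removes at most half of $\|Y\|_F^2$ and does not increase $\|Y\|$. Youssef's theorem then gives $k=\lfloor D_*/8\rfloor$ remaining points, say $z_1,\dots,z_k$, such that $\tilde Y=[y_1/\|y_1\|,\dots,y_k/\|y_k\|]$ has singular values in $[1/3,3]$. For $j\ne l$,
\[
\|z_j-z_l\|\ge\tfrac13\big(\|y_j\|^2+\|y_l\|^2\big)^{1/2}\ge\tfrac73\eta .
\]
So the balls $O_j$ of radius $\eta$ about the $z_j$ are disjoint.

Let $J_1,\dots,J_k$ be disjoint index sets of size $h=\lfloor n/k\rfloor\ge4n/D_*$, with normalised indicators $f_1,\dots,f_k$. Let $W$ be an orthogonal matrix whose first columns are the $f_j$. Let $Q$ be an orthonormal basis for the orthogonal complement of the range of $\tilde Y$. Define
\[
A_0=\tfrac14W[\tilde Y\ \ Q]^{-1},\qquad b_0=A_0\bar z .
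\]
The singular values of $A_0$ lie in $[1/12,3/4]$, and $A_0z_j=b_0+\frac14\|y_j\|f_j$. We compare with the run on $(A_0,b_0)$. This need not be a valid input, so we stop that run if it tries to exceed the worst-case count $q$.

(i) The input $(A_0,A_0z_j)$ has solution $z_j$, and differs from $(A_0,b_0)$ only in the entries of $b$ indexed by $J_j$. Both the balls $O_j$ and the sets $J_j$ are disjoint. Averaging the success probability over $j$ gives $2/3\le1/k+q/k$. Hence $q\ge2k/3-1\ge D_*/12-2$.

(ii) For $s=0,\dots,n-1$, with indices taken modulo $n$, let
\[
E_{j,s}=\sum_{i\in J_j}\frac{\|y_j\|}{4\sqrt h\,(z_j)_{i+s}}\,e_ie_{i+s}^T .
\]
Then $E_{j,s}z_j=\frac14\|y_j\|f_j$, so $(A_0-E_{j,s})z_j=b_0$. Each row and column of $E_{j,s}$ has at most one nonzero. Since $\|y_j\|\le\Delta$ and $h\ge4n/D_*$, the hypothesis gives $\|E_{j,s}\|\le1/24$. Thus $A_0-E_{j,s}$ satisfies~\eqref{eq:cond} with $\kappa=24$. The $kn$ matrices $E_{j,s}$ have disjoint supports. Averaging over $(j,s)$ gives $2/3\le1/k+q/(kn)$, and the bound follows.
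\end{proof}

The hypothesis of (ii) holds after adding a large enough constant vector to $\M$. This changes neither $D_*$ nor the bounds of Theorem~\ref{thm:main}.

\subsection{Closing the gap}
The upper bound has an extra factor $\log N$. This is small when there are few parameters, and in general it is controlled by the stable rank itself.

\begin{lemma}\label{lem:entropy}
Let $D'=D_{\gamma/4}$. If $N\ge2$, then $\ln N\le2+\frac12D'\lceil\log_2(8D'\Delta^2/\gamma^2)\rceil$.
\end{lemma}
\begin{proof}
For $a>0$ let $f(a)=\max_{y\in\R^n}\ln\sum_{z\in\N}e^{-a\|z-y\|^2}$. At a maximiser $y$, let $\mu(z)\propto e^{-a\|z-y\|^2}$. The gradient vanishes there, so $\mu$ has mean $y$. The Hessian $4a^2\Sigma-2aI_n$ is negative semidefinite, so $\|\Sigma\|\le1/(2a)$. By~\eqref{eq:D},
\[
\tr\Sigma\le\max\Big\{\frac{\gamma^2}{16},\frac{D'}{2a}\Big\}=\frac{D'}{2a}\qquad\text{for }a\le a_*:=\frac{8D'}{\gamma^2}.
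\]
For such $a$, Jensen's inequality gives
\[
f(2a)\ge f(a)+\ln\E_\mu e^{-a\|z-y\|^2}\ge f(a)-a\tr\Sigma\ge f(a)-D'/2 .
\]
Let $k=\lceil\log_2(a_*\Delta^2)\rceil$. Since $2^{-k}a_*\le\Delta^{-2}$, we have $f(2^{-k}a_*)\ge\ln N-1$, and hence $f(a_*)\ge\ln N-1-kD'/2$.

At $a=a_*$, Chebyshev's inequality puts mass at least $3/4$ within $\gamma/2$ of $y$. That ball contains at most one point of $\N$, and each term of the sum is at most $1$. So $f(a_*)\le\ln(4/3)$, which proves the bound.
\end{proof}

\begin{corollary}\label{cor:char}
Fix $\kappa\ge24$. Let $q(\eta)$ be the least number of entries of $b$ with which one can solve, to accuracy $\eta$ and with probability $2/3$, every system satisfying~\eqref{eq:cond} whose solution lies in $\M$.
\begin{enumerate}
\item[(a)] Suppose $\M=\{x(p):p\in\Omega\}$ with $\Omega\subset[0,1]^d$ and $\|x(p)-x(p')\|\le C\|p-p'\|_\infty^\theta$ for a fixed $\theta>0$. Then
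\[
D_{7\eta}/12-2\ \le\ q(\eta)\ \le\ \Ot\big(d\,D_{\eta/(8\kappa)}\big).
\]
\item[(b)] For every compact $\M$, \ $D_{7\eta}/12-2\le q(\eta)\le\Ot(D_{\gamma/4}^2)$.
\end{enumerate}
In both upper bounds, $n$ times as many entries of $A$ suffice.
\end{corollary}
\begin{proof}
Combine Theorems~\ref{thm:main} and~\ref{thm:mainlow}. In (a), a cube of side $(\gamma/C)^{1/\theta}$ contributes at most one point to $\N$, so $N\le\lceil(C/\gamma)^{1/\theta}\rceil^d$. In (b), use Lemma~\ref{lem:entropy} and $D\le D_{\gamma/4}$.
\end{proof}

In particular, consider any sequence of sets $\M_n\subset\R^n$ of diameter at most $1$. Well-conditioned systems with solutions in $\M_n$ can be solved to every accuracy $n^{-c}$ from $n^{o(1)}$ entries of $b$ and $n^{1+o(1)}$ entries of $A$ \emph{if and only if} $D_{n^{-c}}=n^{o(1)}$ for every $c>0$.

\section{Examples}\label{sec:ex}
\subsection{Moving fronts and pulses}
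The following bound makes $D_\eta$ easy to estimate.

\begin{lemma}\label{lem:doubling}
Suppose that, for all $s>0$, every subset of $\M$ of diameter at most $2s$ is covered by $C_0$ sets of diameter at most $s/4$. Then $D_\eta\le2C_0J$ for $\eta\le\Delta$, where $J=1+\lceil\log_2(\Delta/\eta)\rceil$.
\end{lemma}
\begin{proof}
Let $t^2=\tr\Sigma\ge\eta^2$. Points within $t/2$ of $\bar z$ contribute at most $t^2/4$ to $\E\|z-\bar z\|^2=t^2$. The others lie in at most $J$ shells $s/2<\|z-\bar z\|\le s$, with $s=t,2t,4t,\dots$. Split each shell into $C_0$ pieces of diameter at most $s/4$. Some piece contributes at least $3t^2/(4C_0J)$.

Let $u$ be the unit vector from $\bar z$ towards a point of this piece. For every $z$ in the piece, $z-\bar z$ is within $s/4\le\|z-\bar z\|/2$ of the line spanned by $u$. Hence $(u^T(z-\bar z))^2\ge\frac34\|z-\bar z\|^2$, and $u^T\Sigma u\ge t^2/(2C_0J)$.
\end{proof}

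Let $\M$ consist of the \emph{fronts} $x(p)=e_1+\dots+e_p$ for $0\le p\le n$, the standard example of the Kolmogorov barrier. Any subspace of dimension $r\le n/2$ is at distance at least $1/\sqrt2$ from some $e_p=x(p)-x(p-1)$. It therefore misses some front by at least $1/\sqrt8$, and so accuracy $1/3$ requires $r>n/2$.

On the other hand $\|x(p)-x(p')\|^2=|p-p'|$, so Lemma~\ref{lem:doubling} applies with $C_0=64$. Thus $D_\eta=O(\log(2n/\eta))$ for $\eta\le1$, and $N\le n+1$. Any well-conditioned system whose solution is close to a front can be solved from polylogarithmically many entries of $b$ and $\Ot(n)$ entries of $A$.

Now let $\M$ consist of the \emph{pulses} $e_{p+1}+\dots+e_{p+w}$ of width $w\le n/2$. The uniform distribution on $\lfloor n/w\rfloor$ disjoint pulses shows that $D_\eta\ge\lfloor n/w\rfloor-1$ for $\eta^2\le w/2$. Squared distances are now $2\min(|p-p'|,w)$, so Lemma~\ref{lem:doubling} applies with $C_0=O(n/w)$. The number of entries of $b$ needed is therefore $n/w$, up to logarithms. Both families have one parameter and defeat linear subspaces, yet their costs can differ by a factor close to $n$.

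\subsection{Kernel ridge regression}
The remark after Theorem~\ref{thm:sub} can remove the polynomial dependence on the condition number. Let $A=K+\beta I_n$ with $K$ positive semidefinite, and let $d_\beta=\tr K(K+\beta I_n)^{-1}$. The algorithm of Musco and Musco~\cite{MM} reads $\Ot(n(1+d_\beta))$ entries and returns, with high probability, $\tilde K$ with $0\preceq K-\tilde K\preceq\beta I_n$. With $\tilde A=\tilde K+\beta I_n$ we may take $\nu_i=\beta$. Since $\|(AX)^\dagger\|_F^2\le r/\beta^2$, we get $\Gamma\le nr$. So~\eqref{eq:goal} is attained from $\Ot(n(d_\beta+r/\epsilon))$ kernel evaluations, however far the hyperparameters are from those used for the snapshot.

\section{Discussion and other possible applications}
For well-conditioned systems, the amount that must be read depends on the geometry of the solution set, and no regularity of the matrices is required. Our results are theoretical. The constants are large, and we have not tested the algorithms numerically. We end with one further consequence and the main questions left open.

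\paragraph{Least-squares problems.}
Lemma~\ref{lem:probe} and Theorem~\ref{thm:sub} hold for $A\in\R^{m\times n}$ with $m\ge n$, after replacing $n$ by $m$ in $L$ and in the range of $i$. Take $X=I_n$ and suppose the row norms are known. Then $\min_x\|Ax-b\|$ is solved to relative error $\epsilon$ from $\Ot(\|A\|_F^2\|A^\dagger\|_F^2/\epsilon)$ entries. With the same information, the standard bound for randomised Kaczmarz~\cite{SV} uses order $n\|A\|_F^2\|A^\dagger\|^2$ entries for each constant reduction in error. This is larger by a factor of up to $n$ when only a few singular values are small.

\paragraph{Many parameters.}
For general sets, Corollary~\ref{cor:char} leaves a gap between $D$ and $D^2$. Theorem~\ref{thm:sub} shows that the lower bound is the true order for a ball in a subspace, where $\log N$ is as large as it can be. We do not know whether this holds for every set. We also do not expect the factor $\kappa^6$ to be sharp.

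\paragraph{Arithmetic cost.}
Algorithm~\ref{alg:main} uses its weights only through a mean, a variance and a leading eigenvector. For a nonlinear model with a few latent variables, these could be estimated by sampling in the latent space. It is open when this gives sublinear arithmetic as well.

\begin{thebibliography}{99}\small
\bibitem{AKO} A.~Andoni, R.~Krauthgamer, and K.~Onak. Streaming algorithms via precision sampling. In \emph{FOCS}, 2011.
\bibitem{BN} O.~Balabanov and A.~Nouy. Randomized linear algebra for model reduction. Part I: Galerkin methods and error estimation. \emph{Adv. Comput. Math.}, 45, 2019.
\bibitem{BEMT} R.~Bhattacharjee, E.~N. Epperly, C.~Musco, and A.~Tian. Fast length-squared sampling for positive-semidefinite matrices. arXiv:2608.12503, 2026.
\bibitem{CS} S.~Chaturantabut and D.~C. Sorensen. Nonlinear model reduction via discrete empirical interpolation. \emph{SIAM J. Sci. Comput.}, 32, 2010.
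\bibitem{CCHLW} N.~Chepurko, K.~L. Clarkson, L.~Horesh, H.~Lin, and D.~P. Woodruff. Quantum-inspired algorithms from randomized numerical linear algebra. In \emph{ICML}, 2022.
\bibitem{CHW} K.~L. Clarkson, E.~Hazan, and D.~P. Woodruff. Sublinear optimization for machine learning. \emph{J. ACM}, 59, 2012.
\bibitem{D} S.~Dasgupta. Coarse sample complexity bounds for active learning. In \emph{NIPS}, 2005.
\bibitem{DF} S.~Dasgupta and Y.~Freund. Random projection trees and low dimensional manifolds. In \emph{STOC}, 2008.
\bibitem{DMMW} P.~Drineas, M.~Magdon-Ismail, M.~W. Mahoney, and D.~P. Woodruff. Fast approximation of matrix coherence and statistical leverage. \emph{J. Mach. Learn. Res.}, 13, 2012.
\bibitem{EKN} E.~N. Epperly, D.~Kressner, and Y.~Nakatsukasa. Randomized algorithms in numerical linear algebra for scientific computing. arXiv:2610.38157, 2026.
\bibitem{GKR} M.~Guido, D.~Kressner, and P.~Ricci. Subspace acceleration for a sequence of linear systems and application to plasma simulation. \emph{J. Sci. Comput.}, 99, 2024.
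\bibitem{HY} S.~Hanneke and L.~Yang. Minimax analysis of active learning. \emph{J. Mach. Learn. Res.}, 16, 2015.
\bibitem{HPU} J.~S. Hesthaven, B.~Peherstorfer, and B.~Unger. Nonlinear model reduction for transport-dominated problems. arXiv:2602.01397, 2026.
\bibitem{HN} F.~Hrobat and Y.~Nakatsukasa. Solving a sequence of eigenvalue problems using snapshot and row subsampling. arXiv:2610.19326, 2026.
\bibitem{JN} E.~Jones and Y.~Nakatsukasa. SubApSnap: Solving parameter-dependent linear systems with a snapshot and subsampling. arXiv:2510.04825, 2025.
\bibitem{KLMMS} M.~Kapralov, Y.~T. Lee, C.~Musco, C.~Musco, and A.~Sidford. Single pass spectral sparsification in dynamic streams. In \emph{FOCS}, 2014.
\bibitem{LC} K.~Lee and K.~T. Carlberg. Model reduction of dynamical systems on nonlinear manifolds using deep convolutional autoencoders. \emph{J. Comput. Phys.}, 404, 2020.
\bibitem{LMP} M.~Li, G.~L. Miller, and R.~Peng. Iterative row sampling. In \emph{FOCS}, 2013.
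\bibitem{MRWZ} S.~Mahabadi, I.~Razenshteyn, D.~P. Woodruff, and S.~Zhou. Non-adaptive adaptive sampling on turnstile streams. In \emph{STOC}, 2020.
\bibitem{MJ} R.~Markovinovi\'c and J.~D. Jansen. Accelerating iterative solution methods using reduced-order models as solution predictors. \emph{Internat. J. Numer. Methods Engrg.}, 68, 2006.
\bibitem{MM} C.~Musco and C.~Musco. Recursive sampling for the Nystr\"om method. In \emph{NIPS}, 2017.
\bibitem{PN} T.~Park and Y.~Nakatsukasa. Low-rank approximation of parameter-dependent matrices via CUR decomposition. \emph{SIAM J. Sci. Comput.}, 47, 2025.
\bibitem{P} B.~Peherstorfer. Model reduction for transport-dominated problems via online adaptive bases and adaptive sampling. \emph{SIAM J. Sci. Comput.}, 42, 2020.
\bibitem{PZ} E.~Price and Y.~Zhou. A competitive algorithm for agnostic active learning. In \emph{NeurIPS}, 2023.
\bibitem{SW} X.~Shi and D.~P. Woodruff. Sublinear time numerical linear algebra for structured matrices. In \emph{AAAI}, 2019.
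\bibitem{SV} T.~Strohmer and R.~Vershynin. A randomized Kaczmarz algorithm with exponential convergence. \emph{J. Fourier Anal. Appl.}, 15, 2009.
\bibitem{T} J.~A. Tropp. An introduction to matrix concentration inequalities. \emph{Found. Trends Mach. Learn.}, 8, 2015.
\bibitem{Y} P.~Youssef. A note on column subset selection. \emph{Int. Math. Res. Not.}, 2014. arXiv:1212.0976.
\end{thebibliography}
\end{document}
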